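# Event-Triggered Pinning Impulsive Control with Actuation Delays: PSPACE-Hardness of the Delay Margin and Unavoidable Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the delay bound of Astri, Saleem and Zhang for event-triggered pinning impulsive control can be improved. Their bound is inversely proportional to the Lipschitz constant $L$ of the node dynamics. We consider a class of undirected networks of identical three-dimensional linear nodes with prescribed gains and thresholds. On this class, their bound is within a factor $L\,\mathrm{poly}(Q)$ of the true delay margin for local asymptotic stability, where $Q$ bounds the network size and the coupling and control parameters. We prove that approximating the margin within a factor $L^{1-\delta}\,\mathrm{poly}(Q)$ is PSPACE-hard for every $\delta\in(0,1]$. Hence the worst-case exponent of $L$ cannot be lowered by a polynomial-time criterion unless P = PSPACE, or by efficiently checkable Lyapunov certificates unless NP = PSPACE. The proof constructs networks whose tolerance to delay depends on the outcome of a computation performed by their own impulses.

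## 1. Introduction

A large network of coupled dynamical systems can often be stabilized by acting on a few of its nodes, which is the idea of pinning control (see, e.g., [1]). The control effort can be reduced further by using impulses that are applied only when a local threshold is reached. Zhang [2] combined these ideas by giving each pinned node its own exponentially decaying threshold. Without delay, his scheme converges for all gains in $(0,1)$, provided that the nodes satisfy a one-sided Lipschitz condition and the unpinned part of the network passes an eigenvalue test.

In practice, an impulse arrives some time after the event that requested it. Such actuation delays were analyzed for a single system in [3], and for the pinning scheme by Astri, Saleem and Zhang [4]. The latter work adds a two-sided Lipschitz condition with constant $L$ and proves asymptotic stability for delays up to an explicit bound of order $1/L$. On the basis of simulations, its authors caution that this bound may lie well below the largest admissible delay. It is natural to ask whether a finer analysis can close the gap.

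For linear time-invariant systems with one delay, the delay margin can be found from eigenvalue computations [5], and Lu and Atay [6] studied it for continuous pinning feedback. With several independent delays, robust stability becomes NP-hard [7]. Stability is also NP-hard or undecidable for various piecewise linear systems [8, 9], and stationarity is undecidable for signed ReLU Hawkes processes [10]. These negative results use interaction matrices with entries of both signs. They do not apply to the model of [4], in which the nodes are identical, the coupling is symmetric and diffusive, there is one delay, and each controller only subtracts a fraction of its own sampled state. We know of no complexity lower bound for this control law.

In this paper we show that, in the worst case, the gap cannot be closed efficiently. We work with a class of linear networks satisfying the structural hypotheses of [4], with given gains and thresholds. Let $\tau^*$ be the delay margin for local asymptotic stability, and let $Q$ bound the network size and the coupling and control parameters. We obtain the following results.

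1. The bound of [4] is within a factor $Q^{O(1)}L$ of $\tau^*$ throughout the class.
2. Every polynomial-space computation can be encoded in an $N$-node network of the class, with $Q=N^{O(1)}$ and $L$ as large as desired. If the computation rejects, then $\tau^*\ge N^{-O(1)}$, independently of $L$. If it accepts, then $\tau^*$ is of order $1/L$.
3. Consequently, approximating $\tau^*$ within a factor $Q^{O(1)}L^{1-\delta}$ is PSPACE-hard, even when all data are ratios of polynomially bounded integers.

That spiking networks can compute is due to Maass [11]. That symmetric networks can do so was shown by Šíma and Orponen [12] for Hopfield networks, and by Goles et al. [13] for majority automata with a prescribed update schedule. The general ideas of widely separated weights and clocked phases come from this literature. The destabilization of an invariant subspace by the motion inside it is the blowout mechanism of Ott and Sommerer [14]. The contribution here is to realize these ideas within the control law of [4], in such a way that the computation starts by itself near the origin and its outcome determines the order of the delay margin.

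Section 2 formulates the problem. Section 3 contains the construction and the proofs. Section 4 gives two examples, and Section 5 concludes.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, the maximum row sum norm is $\|\cdot\|_\infty$, and $\lambda_{\max}$ is the largest eigenvalue of a symmetric matrix. We write $\mathbf 1$ for the all-ones vector, $\mathrm i$ for the imaginary unit, and $\mathbb Z_m$ for the integers modulo $m$. Constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

Consider $N$ identical nodes $x_i\in\mathbb R^3$, of which the first $l$ are pinned, where $1\le l<N$:

$$
\begin{aligned}
\dot x_i(t)&=Bx_i(t)+\sum_{j=1}^N a_{ij}x_j(t), && i=1,\dots,N,\\
\Delta x_i(t_k^{(i)}+\tau)&=-d_i\,x_i(t_k^{(i)}), && i=1,\dots,l.
\end{aligned}\tag{1}
$$

The matrix $A=(a_{ij})$ is symmetric, with nonnegative off-diagonal entries and zero row sums. States are left continuous, $\Delta x_i(t)=x_i(t^+)-x_i(t)$, and $\tau>0$ is the actuation delay. The event times are

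$$
t_{k+1}^{(i)}=\inf\left\{t>t_k^{(i)}+\tau:\ \|x_i(t)\|^2\ge\alpha_ie^{-t}\right\},\tag{2}
$$

where $\alpha_i>0$ and the infimum for the first event is taken over $t\ge0$. This is the model of [4] with $f(t,x)=Bx$, $\Gamma=I_3$, $c=\beta=1$ and $t_0=0$. Events of a node are at least $\tau$ apart, so solutions exist for all time.

**Assumption 1.** For some $b,\omega\ge0$,

$$
B=\begin{bmatrix}\frac12&0&0\\0&-b-\frac12&-\omega\\0&\omega&-b-\frac12\end{bmatrix}.
$$

**Assumption 2.** The gains satisfy $0<d_i\le1$, and $1+2\lambda_{\max}(\Lambda)<0$. Here $\Lambda=\frac12I+A_{22}$, and $A_{22}$ is the block of $A$ belonging to the unpinned nodes.

For $\omega>0$ each node is a saddle-focus. Its Lipschitz constant is $L=\|B\|\ge\frac12$, and the one-sided condition of [4] holds with $K=\frac12I_3$.

An *instance* is a rational choice of $A,b,\omega,\alpha_i,d_i$ satisfying both assumptions. Let $Q$ be the least integer that is at least as large as each of

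$$
N,\quad |a_{ii}|,\quad \alpha_i,\quad 1/\alpha_i,\quad 1/d_i,\quad 1/|1+2\lambda_{\max}(\Lambda)|.
$$

Asymptotic stability means that the origin is Lyapunov stable and attracts all sufficiently small initial states $x(0)$. The *delay margin* is

$$
\tau^*=\sup\{\bar\tau\ge0:\ \text{(1)–(2) is asymptotically stable for every }\tau\in(0,\bar\tau]\}.
$$

We remove the decay of the thresholds and the rotation by setting

$$
y_i=e^{t/2}x_{i1},\qquad z_i=e^{(1/2-\mathrm i\omega)t}(x_{i2}+\mathrm ix_{i3}),\qquad r_i=\sqrt{\alpha_i}.
$$

The triggering condition becomes $y_i^2+|z_i|^2\ge r_i^2$, and the dynamics become

$$
\begin{aligned}
\dot y&=(I+A)y, & \Delta y_i(t_k^{(i)}+\tau)&=-d_ie^{\tau/2}\,y_i(t_k^{(i)}),\\
\dot z&=(-bI+A)z, & \Delta z_i(t_k^{(i)}+\tau)&=-d_ie^{(1/2-\mathrm i\omega)\tau}\,z_i(t_k^{(i)}).
\end{aligned}\tag{3}
$$

Outside its *delay intervals* $[t_k^{(i)},t_k^{(i)}+\tau]$, a pinned node is strictly below its threshold. We say that an impulse *resets* its node if it leaves the node strictly below the threshold. The event that follows a reset occurs exactly on the threshold. So does the first event of a node that starts below it.

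Our source of hard problems is the following. An *automaton* consists of a finite alphabet $\Sigma$, input symbols $\Sigma_0\subset\Sigma$, a symbol $\top\in\Sigma\setminus\Sigma_0$, and a rule $F:\Sigma^3\to\Sigma\setminus\Sigma_0$ that returns $\top$ whenever one of its arguments is $\top$. A word $w^0\in\Sigma_0^m$ with $m\ge3$ evolves by

$$
w_j^{k+1}=F(w_{j-1}^k,w_j^k,w_{j+1}^k),\qquad j\in\mathbb Z_m.
$$

Let $k_1$ be the first step at which $\top$ appears, with $k_1=\infty$ if it never does. Since $\top$ spreads, every symbol of $w^k$ equals $\top$ for $k\ge k_1+m$.

For one fixed automaton, deciding from $w^0$ whether $k_1<\infty$ is PSPACE-hard. Indeed, take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space (see, e.g., [15]). Write its configurations as padded words between end markers, with the state attached to the scanned symbol. Each new symbol is then a function of three old ones. Let the accepting state produce $\top$, and let the rejecting state idle. Finally, write the initial word in a duplicate alphabet $\Sigma_0$, which $F$ reads like the original but never writes.

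**Remark 1.** Under (2), which is the rule stated in [4], a node left above its threshold by an impulse is triggered again at once. The simulations of [4] stop triggering such a node. All results below concern (2), so the instability that we construct is not caused by a controller that has stopped acting.

## 3. Main Results

We first bound the margin of an arbitrary instance, and then construct the hard instances. The following lemma, a variant of [4, Lemma 2], reduces stability to boundedness in the scaled variables.

**Lemma 1.** *Suppose that there is a constant $C$ such that $\|x(t)\|\le Ce^{-t/2}$ for all $t\ge0$ and all sufficiently small $x(0)$. Then (1)–(2) is asymptotically stable.*

*Proof.* Attractivity is immediate. Let $\check r=\min_i r_i$ and $0<\rho=\|x(0)\|<\check r$. Until the first event, $\|x(t)\|\le\rho e^{t/2}$. Hence no event precedes $t_1=\ln(\check r/\rho)$, and $\|x(t)\|\le\sqrt{\rho\check r}$ on $[0,t_1]$. For $t\ge t_1$, the hypothesis gives $\|x(t)\|\le C\sqrt{\rho/\check r}$. Both bounds tend to zero with $\rho$. ∎

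The lower bound in the next lemma is the argument of [4], specialized to our class. The upper bound limits how conservative that argument can be.

**Lemma 2.** *Every instance satisfies*

$$
\frac1{100\,Q^6L}\le\tau^*\le8N.
$$

*Proof.* Let $\tau\le1/(100Q^6L)$, $\|x(0)\|<\check r$, and $\xi=e^{t/2}x$. As long as $\|\xi_i\|\le2r_i$ for all pinned nodes, the pinned part of $\xi$ has norm at most $2Q$. Since $\|A\|\le2Q$, the unpinned part $\bar\xi$ satisfies

$$
\frac{d}{dt}\|\bar\xi\|\le-\frac1{2Q}\|\bar\xi\|+4Q^2.
$$

Thus $\|\xi\|\le10Q^3$ and $\|\dot\xi\|\le(L+\frac12+2Q)\,10Q^3\le60Q^4L$. During a delay interval, $\xi_i$ therefore moves by at most $0.6Q^{-2}\le0.6d_ir_i$. If the event occurs on the threshold, then $\|\xi_i\|\le1.6r_i$ during the delay, and after the impulse

$$
\|\xi_i\|\le0.6d_ir_i+(1-d_i)r_i+(e^{\tau/2}-1)d_ir_i<r_i.
$$

So every impulse resets its node, and the level $2r_i$ is never reached. Lemma 1 gives the lower bound.

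Now let $\tau=8N$, $y(0)=\rho\mathbf 1$ with $\rho>0$, and $z(0)=0$. The matrix $\frac12I+A$ has the eigenvalue $\frac12$ and at most $N-1$ others. Hence some $\nu\in(\frac14,\frac12)$ is at distance at least $1/(8N)$ from its spectrum. Put $R=(\frac12-\nu)I+A$ and $\psi_i=e^{-\nu t}x_{i1}$. Let $P_+$ and $P_-$ be the projections onto the positive and negative spectral subspaces of $R$, so that $P_-\psi(0)=0$.

Suppose that $x$ is bounded. Then $\Psi=\sup_t\|\psi(t)\|$ is finite. Solving forward in time for $P_-\psi$, and backward from infinity for $P_+\psi$, gives

$$
\psi(t)=\sum_{u<t}e^{R(t-u)}P_-J_u-\sum_{u\ge t}e^{R(t-u)}P_+J_u.
$$

The sums run over the impulses of all nodes, and $J_u$ is the jump of $\psi$ caused by an impulse at time $u$. We have $\|J_u\|\le e^{-\nu\tau}\Psi\le e^{-2N}\Psi$, and the impulses of each node are at least $8N$ apart. Therefore

$$
\Psi\le\frac{2Ne^{-2N}}{1-e^{-1}}\,\Psi<\Psi,
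$$

a contradiction. Since $\rho$ is arbitrary, the network is unstable at $\tau=8N$. ∎

**Remark 2.** The conditions of [4, Theorem 1] certify a delay of the same form. With $\mu=\frac12$ and $\kappa=2$, the constants defined there satisfy $\eta_0,\eta_1,\eta_2\le Q^{O(1)}$ and $2L\le\eta_3\le Q^{O(1)}L$. The certified delay therefore lies between $Q^{-O(1)}/L$ and $1/L$.

One step in the proof in [4] uses $\sqrt{\mu\alpha_i}$ for the scaled norm at an event, whereas that norm is $\sqrt{\alpha_i}$. With the correct value, the same computation still shows that each impulse resets its node, which suffices for stability. It no longer gives the factor $\mu$. Our theorems rely only on Lemma 2.

We now describe the construction. Fix an automaton, a word $w^0\in\Sigma_0^m$, and any $N\ge7m|\Sigma|^3+3$. Define

$$
M=M_0N^{40},\qquad H=\ln M,\qquad\theta=M^{-12},\qquad\varepsilon=M^{-20},\qquad b=1+2M-M^{-3},
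$$

where $M_0$ is a sufficiently large absolute integer. The frequency $\omega$ is left free.

A *cell* is a triple $(p,j,\sigma)$ with *phase* $p\in\mathbb Z_7$, *site* $j\in\mathbb Z_m$, and pattern $\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in\Sigma^3$. It is *live* if $\sigma_0\ne\top$. Step $k$ of the automaton is represented by the set of cells

$$
S_k=\left\{\big(k\bmod7,\ j,\ (w^k_{j-1},w^k_j,w^k_{j+1})\big):\ j\in\mathbb Z_m\right\}.
$$

Two cells $(p,j,\sigma)$ and $(p+1,j',\sigma')$ are *compatible* unless $j=j'+n$ and $\sigma'_n\ne F(\sigma)$ for some $n\in\{-1,0,1\}$. This definition has two consequences.

- **(C1)** A cell of phase $k+1$ is compatible with all cells of $S_k$ if and only if it belongs to $S_{k+1}$.
- **(C2)** Every cell of phase $-1$ is incompatible with the cell of $S_0$ at its site, because $F$ never returns an input symbol.

The network has one node for each cell, a *hub* $h$, and a *sensor* $s$. All of these are pinned. The remaining nodes are unpinned and are called *leaves*. With $\theta_i=4\theta$ for $i\in S_0$ and $\theta_i=\theta$ for the other cells, the thresholds and gains are as follows.

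| node | $r_i$ | $d_i$ |
|---|---|---|
| hub | $1$ | $\varepsilon$ |
| cell $i$ | $2-\theta_i$ | $1/4$ |
| sensor | $\varepsilon/M$ | $\varepsilon$ |

The hub is joined to each cell and each leaf with weight $2$. The sensor is joined to each live cell with equal weights that sum to $\varepsilon$. The remaining edges join distinct cells.

| pair of cells | weight |
|---|---|
| same phase, different sites | $0$ |
| same phase, same site | $\theta M^5$ |
| consecutive phases, compatible | $\theta M^2$ |
| every other pair | $\theta M^3$ |

The graph is connected and $A_{22}=-2I$. Thus we have an instance, and $Q=1/\alpha_s=M^{42}$.

Put $Y=y_s/r_s$ and $Z=z_s/r_s$, and let $\bar y$ and $\bar z$ be the averages of $y_i$ and $z_i$ over the live cells. Between its impulses the sensor obeys

$$
\dot Y=(1-\varepsilon)Y+M\bar y,\qquad\dot Z=-(b+\varepsilon)Z+M\bar z,\tag{4}
$$

and its triggering condition is $Y^2+|Z|^2\ge1$.

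The idea is as follows. The hub holds $y_h$ near $1$, which drives every cell toward the value $2$, just above its threshold. An impulse at one cell diffuses along an edge of weight $\theta M^D$ and keeps the neighbor from triggering for a time of about $DH$. As a result, the sets $S_0,S_1,\dots$ trigger in turn, and $\bar y$ rises slightly if the live cells fall silent.

Meanwhile, the sensor receives impulses at a rate of about $(1+M\bar y)/\varepsilon$. When $\omega\tau=\pi$, each of them multiplies $Z$ by about $1+\varepsilon$. The damping $b$ outweighs this growth only while live cells remain active.

In Lemmas 3–8 we assume that

$$
0<\tau\le\varepsilon^3,\qquad\|x(0)\|\le\varepsilon^3.
$$

All nodes other than the sensor form the *core*. A solution is *quiet on $[0,T]$* if $|y_s|\le1$ and $|z_j|\le\varepsilon$ on this interval for every core node $j$. Lemmas 3–6 concern a quiet solution, and their assertions refer only to times in $[0,T]$.

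Let $t_*$ be the first event time of a core node, with $t_*=\infty$ if there is none. Since $-x$ is a solution with the same events as $x$, we may assume that $y_h(t_*)\ge0$. For cells and leaves, put $v_i=2-y_i$. Let $A_1$ be the coupling matrix on these nodes formed by the edges between cells alone.

**Lemma 3.** *For $t\le t_*$, every core node satisfies $|y_j|\le1+8\varepsilon$. For $t\ge t_*$,*

$$
|y_h-1|\le2\varepsilon,\qquad-M^{-5}\le v_i\le1+M^{-5},\tag{5}
$$

*and $v_i>0$ for cells. Between impulses, componentwise,*

$$
\dot v=-v+A_1v+O(\varepsilon)=-v+O(M^{-6}),\qquad v(t_*)=\mathbf 1+O(\varepsilon).\tag{6}
$$

*Every impulse in the core resets its node. Events of the hub are at least $\varepsilon/(4N)$ apart, and events of any one cell are at least $1$ apart. At an event of cell $i$ we have $\theta_i\le v_i\le\theta_i+\varepsilon^2$, and the ensuing impulse raises $v_i$ by an amount in $[0.49,0.51]$.*

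*Proof.* The core contains a spanning star of weight $2$, so its nonzero Laplacian eigenvalues are at least $2$. While $|y_j|\le3$ in the core, the sensor edges contribute an input of norm at most $4\varepsilon$. Before $t_*$, the part $y^\perp$ of the core vector orthogonal to $\mathbf 1$ therefore satisfies

$$
\frac d{dt}\|y^\perp\|\le-\|y^\perp\|+4\varepsilon.
$$

Thus any two core values differ by at most $8\varepsilon$. Since $|y_h|\le1$ up to $t_*$, the first assertion follows, and the level $3$ is not reached. The event at $t_*$ must then belong to the hub. Hence $1-\varepsilon^2\le y_h(t_*)\le1$, which gives the initial value in (6).

Consider any interval starting at $t_*$ on which (5) holds. For cells and leaves,

$$
\dot y_i=y_i+2(y_h-y_i)+(A_1y)_i+O(\varepsilon).
$$

This gives (6), because $A_1\mathbf 1=0$ and $\|A_1\|_\infty\le2NM^{-7}$. Moreover,

$$
\dot y_h=y_h+2\sum_i(2-v_i-y_h)\in[\tfrac12,3N].
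$$

At a hub event on the threshold, $y_h=1+O(\varepsilon^2)$, and this remains true during the delay. The impulse leaves $y_h=1-\varepsilon+O(\varepsilon^2)$, so it resets the hub. Then $y_h$ increases, and it needs time at least $\varepsilon/(4N)$ to reach the threshold again.

At an event of cell $i$ on the threshold, we have $y_i>0$ and $y_i^2+|z_i|^2=r_i^2$. Hence $\theta_i\le v_i\le\theta_i+\varepsilon^2$. During the delay $v_i$ changes by $O(\varepsilon^3)$, so it stays positive. The impulse adds $\frac14e^{\tau/2}(2+O(\theta))=\frac12+O(\theta)$ and resets the cell. By (6), the next event is more than one time unit away.

These observations and (6) give $|y_h-1|\le1.5\varepsilon$ and $-O(M^{-6})\le v_i\le1+O(M^{-6})$, also immediately after impulses. These bounds are strictly stronger than (5), so (5) cannot fail. ∎

The next lemma shows that the cells execute the automaton. Although the edges are symmetric, the activity moves in one direction, because a phase that has just been active is still inhibited.

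**Lemma 4.** *If $t_*<\infty$, the impulses of the cells occur in consecutive bursts $k=0,1,2,\dots$. Burst $k$ consists of exactly one impulse of each cell in $S_k$. If $u_k$ is the time of its last impulse, then the burst lies in $[u_k-0.1H,u_k]$, and*

$$
u_0\le t_*+12H,\qquad2H\le u_{k+1}-u_k\le2.1H.
$$

*Proof.* The matrix $e^{tA_1}$ is stochastic, and its diagonal entries are at least $e^{-0.1t}$. Taylor's formula with integral remainder gives, for all $t\ge0$,

$$
\|e^{tA_1}-I-tA_1\|_\infty\le\tfrac12t^2\|A_1\|_\infty^2\le2N^2M^{-14}t^2.
$$

Put $\phi(t)=e^{-(t-t_*)}/\theta$. Variation of constants in (6) yields, for every cell $i$,

$$
\frac{v_i(t)}\theta=\phi(t)+\sum_{(j,u)}q_{j,u}\,g_{ij}(t-u)+O(M^{-1}).\tag{7}
$$

The sum runs over the impulses of cells $j$ at times $u<t$, the sizes $q_{j,u}$ lie in $[0.49,0.51]$, and

$$
g_{ij}(t)=\frac{a_{ij}}\theta\,te^{-t}\quad(j\ne i),\qquad M^{12}e^{-1.1t}\le g_{ii}(t)\le M^{12}e^{-t}.
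$$

To check the error term, recall that the impulses of each cell are at least $1$ apart. The Taylor remainders therefore contribute $O(N^3M^{-14}/\theta)=O(N^3M^{-2})$. The errors in (6) contribute $O(\varepsilon/\theta)$.

All explicit terms in (7) are nonnegative. By Lemma 3, cell $i$ cannot have an event while one of these terms exceeds $5$. We then call the cell *blocked*. In particular, a cell is blocked for time $H$ after each of its own impulses. Conversely, $v_i>\theta_i$ outside the delay intervals of cell $i$.

We prove by induction that the cell events up to time $u_k+1$ are exactly those of bursts $0,\dots,k$, with the stated timing.

By (7), no cell has an event while $\phi\ge4.1$, and no cell outside $S_0$ has one while $\phi\ge1.1$. The cells of $S_0$ are pairwise nonadjacent, so each of them has an event before $\phi$ reaches $3.9$. Each is then blocked by its own impulse. It follows that $u_0\le t_*+12H$, $\phi(u_0)\le4.1$ and $\phi(u_0+1)>1.4$. This proves the case $k=0$.

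Assume the claim for $k$, and consider $t\in[u_k+1,u_k+2.2H]$.

*Cells outside $S_{k+1}$ are blocked throughout this interval.* Suppose first that $k\ge1$ and that $i$ has phase $k-1$. Then $i$ either belongs to $S_{k-1}$ or is joined to a member of it with weight $\theta M^5$. The corresponding impulse has age in $[1,4.4H]$, so its term in (7) is at least $0.49M^{0.6}$.

In all other cases, (C1), (C2) and the table of weights show that $i$ either belongs to $S_k$ or is joined to a member of it with weight at least $\theta M^3$. That impulse has age in $[1,2.3H]$, so its term is at least $0.49M^{0.7}$.

*Cells in $S_{k+1}$ are blocked until $u_k+2H$.* By (C1), the impulse at $u_k$ reaches them through an edge of weight $\theta M^2$. Since $te^{-t}$ decreases for $t\ge1$, its term is at least $0.49M^2\cdot2He^{-2H}=0.98H>5$.

*Every cell in $S_{k+1}$ has an event by time $u_k+2.05H$.* Suppose that $i\in S_{k+1}$ has none in $(u_k,u_k+2.05H]$, and evaluate (7) at the right endpoint. Impulses after $u_k$ come from other cells of $S_{k+1}$, which are not adjacent to $i$. Impulses of burst $k-n$ have age $t'\ge(2n+2.05)H$. For them, $g_{ij}(t')\le M^Dt'e^{-t'}$, where

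- $D=2$ for $n=0$, by (C1);
- $D=3$ for $1\le n\le5$, since these phases differ from that of $i$;
- $D=12$ for $n\ge6$.

Also $\phi\le4.1M^{-2}$. Summing over $n$ and using $N\le M^{1/40}$, we obtain

$$
v_i/\theta=O\big(NH(M^{-0.05}+M^{-1}+M^{-2})\big)<1.
$$

This contradicts $v_i>\theta_i$.

Hence each cell of $S_{k+1}$ has an impulse in $[u_k+2H,u_k+2.1H]$ and is then blocked beyond $u_k+2.2H\ge u_{k+1}+1$. This completes the induction. ∎

The sensor observes the computation through the average $\bar y$.

**Lemma 5.** *We always have $|\bar y|\le2$. Moreover:*

*(a) $|\bar y(t)|\le2-M^{-3}$ if $t\le2k_1H$ and $t\notin[t_*,t_*+12H]$;*

*(b) $\bar y(t)\ge2-M^{-5}$ if $k_1<\infty$ and $t\ge t_*+\big(18+2.1(k_1+m)\big)H$.*

*Proof.* Lemma 3 gives the first assertion, and gives (a) for $t<t_*$. Let $t_*+12H<t\le2k_1H$, and let $k$ be the last index with $u_k<t$. Since $u_k\ge2kH$, we have $k<k_1$. So the cell $j$ with an impulse at $u_k$ is live. As $t-u_k\le2.1H$, formula (7) gives

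$$
v_j(t)\ge0.49M^{-2.31}-O(M^{-13})\ge NM^{-3}.
$$

All cells have $0<v_i<2$, and (a) follows by averaging.

For (b), no live cell has an impulse after $u_{k_1+m}$. By (5) and (6), every live cell satisfies $v_i=O(M^{-6})$ from time $u_{k_1+m}+6H$ onward. Lemma 4 bounds this time as required. ∎

We next estimate the rotating components. Suppose that all impulses of node $j$ reset it. Let $n_j(u,t)$ count its events $t_k^{(j)}$ with $u\le t_k^{(j)}$ and $t_k^{(j)}+\tau<t$. Define

$$
\lambda_j=b+|a_{jj}|,\qquad\zeta_j=1-d_je^{(1/2+\lambda_j-\mathrm i\omega)\tau},\qquad G_j(u,t)=\zeta_j^{\,n_j(u,t)}e^{-\lambda_j(t-u)},
$$

with $d_j=n_j=0$ for leaves.

Once the event times are fixed, the equation for $z_j$ in (3) is linear. A contribution entering at time $u$ decays at rate $\lambda_j$. It is multiplied by $\zeta_j$ at each impulse whose sample was taken at or after time $u$. Thus

$$
z_j(t)=G_j(0,t)z_j(0)+\int_0^tG_j(u,t)\sum_{i\ne j}a_{ji}z_i(u)\,du.\tag{8}
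$$

Let $\hat z$ be the supremum of $|z_j|$ over the core and over $[0,T]$. Let $\hat Z$ be the supremum of $|Z|$ over $[0,T]$.

**Lemma 6.** *We have $\hat z\le4\varepsilon^3+\varepsilon^2\hat Z$.*

*Proof.* By Lemma 3, formula (8) applies to all core nodes, and

$$
2d_jn_j(u,t)\le\tfrac12+8N(t-u).
$$

Since $|\zeta_j|\le e^{2d_j}$ and $\lambda_j\ge2M$, it follows that $|G_j(u,t)|\le2e^{-M(t-u)}$. The edges joining a core node to the rest of the core have total weight at most $2N$. Hence

$$
\hat z\le2\varepsilon^3+\frac2M\left(2N\hat z+\varepsilon r_s\hat Z\right),
$$

which implies the claim. ∎

We now drop the hypothesis that the solution is quiet. The first of the next two lemmas gives decay, and the second gives divergence.

**Lemma 7.** *Every node satisfies $\|x_i(t)\|\le3e^{-t/2}$ for $0\le t\le2k_1H$. If $\omega\tau\le\pi/2$, this holds for all $t\ge0$.*

*Proof.* Let $T$ lie in the stated range, and suppose that on $[0,T]$

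$$
|Y|\le2,\qquad\hat Z\le\varepsilon,\qquad\hat z\le\varepsilon.\tag{9}
$$

These inequalities hold strictly at time $0$. They imply that the solution is quiet, and (4) gives $|\dot Y|\le3M$.

As for the hub, $|Y|=1+O(\varepsilon^2)$ during a delay interval that starts on the threshold, and the impulse leaves $|Y|=1-\varepsilon+O(\varepsilon^2)$. So every impulse resets the sensor, and $|Y|\le1+O(\varepsilon^2)$ throughout. Between consecutive events, $|Y|$ must climb by $\varepsilon-O(\varepsilon^2)$ at speed at most $1+M|\bar y|$. Therefore

$$
\varepsilon\,n_s(u,t)\le\varepsilon+(1+O(\varepsilon))\int_u^t\big(1+M|\bar y(t')|\big)\,dt'.\tag{10}
$$

For every $\omega$ we have $\ln|\zeta_s|\le\varepsilon+O(\varepsilon^2)$. Together with (10) and the definition of $b$, this gives

$$
\ln|G_s(u,t)|\le2\varepsilon+\int_u^t\Big(M\big(|\bar y(t')|-2\big)+M^{-3}+O(M\varepsilon)\Big)\,dt'.
$$

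Suppose that $T\le2k_1H$. By Lemma 5, the integrand is at most $-1/(2M^2)$ outside an interval of length $12H$. On that interval it exceeds this value by at most $M^{-2}$. Hence

$$
|G_s(u,t)|\le2e^{-(t-u)/(2M^2)}.\tag{11}
$$

Suppose instead that $\omega\tau\le\pi/2$. Then $|\zeta_s|^2\le1+4\varepsilon^2$, so (10) gives

$$
n_s(u,t)\ln|\zeta_s|\le2\varepsilon^2+6M\varepsilon(t-u).
$$

Since $\lambda_s\ge2M$, estimate (11) holds again.

In both cases, (8) and (11) yield $\hat Z\le2M\varepsilon^2+4M^3\hat z$. Combining this with Lemma 6, we get $\hat Z=O(M\varepsilon^2)$ and $\hat z=O(\varepsilon^3)$. Thus (9) holds strictly, even after any impulses at time $T$, and it extends to the whole stated range. Lemma 3 and (9) now give the conclusion. ∎

**Lemma 8.** *Let $k_1<\infty$ and $\omega\tau=\pi$. Then the solution with $y(0)=z(0)=\rho\mathbf 1$ is unbounded for every sufficiently small $\rho>0$.*

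*Proof.* Since $e^{-\mathrm i\omega\tau}=-1$, each impulse in (3) adds to $z_i$ a positive multiple of its sampled value. The off-diagonal entries of $A$ are nonnegative, so $z$ stays real and positive. Write $t_k$ for the events of the sensor, and put $\lambda=b+\varepsilon$. We first show that $Z$ exceeds $2$ at some time. Suppose, to the contrary, that $Z\le2$ for all time.

*Step 1: the solution is quiet for all time, and $t_*<\infty$.* Assume that $0<Y\le2$ and $\hat z\le\varepsilon$ on $[0,T]$. Lemma 6 improves the last bound to $\hat z\le3\varepsilon^2$. The core values $y_j$ are positive up to $t_*$, because the flow preserves positivity. They are positive afterwards by (5). Hence $0<\dot Y\le3M$ between impulses.

An event of the sensor may now coincide with its preceding impulse. Let $\nu_k$ be the fraction of $Y(t_k+\tau)$ removed by the $k$th impulse, with $\nu_0=0$. Whether or not such a coincidence occurs,

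$$
(1-\nu_{k-1})Y(t_k)\le Y(t_k^+)\le Y(t_k+\tau).
$$

Thus $\nu_k\le\varepsilon e^{\tau/2}/(1-\nu_{k-1})$. By induction $\nu_k\le2\varepsilon$, and hence

$$
\nu_k\le\varepsilon+O(\varepsilon^2).\tag{12}
$$

In particular, $Y$ stays positive.

Next, if $Y(t_k^+)\le1$, then $Y\le1+3M\tau$ on $(t_k,t_k+\tau]$. Since $Y(t_k)\ge Y(t_k^+)$,

$$
Y((t_k+\tau)^+)\le(1-\varepsilon)Y(t_k^+)+3M\tau<1.
$$

It follows that $Y(t_{k+1}^+)\le1$. By induction, $Y\le1+\varepsilon^2$ throughout. All the assumed bounds therefore persist, and the solution is quiet for all time.

If $t_*$ were infinite, the sum of the core values $y_j$ would grow at exponential rate at least $1-\varepsilon$, contradicting Lemma 3. So $t_*<\infty$.

*Step 2: the impulses of the sensor overcome the damping.* By (4) and Lemma 5(b), for all large $t$ between impulses,

$$
\frac d{dt}\ln Y=1-\varepsilon+\frac{M\bar y}Y\ge1+2M-M^{-4}-O(M\varepsilon).
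$$

The function $\ln Y$ is bounded above, and by (12) each impulse lowers it by at most $\varepsilon+O(\varepsilon^2)$. So the number $n(t)$ of sensor impulses before time $t$ satisfies

$$
\liminf_{t\to\infty}\frac{\varepsilon\,n(t)}t\ge1+2M-M^{-4}-O(M\varepsilon).\tag{13}
$$

Let $U$ solve $\dot U=-\lambda U$, with the same initial value, event times and jump rule as $Z$. Since $\bar z\ge0$, we have $Z\ge U$. The $k$th impulse multiplies $U$ by a factor $1+\nu_k'$. Here $\nu_k'$ equals $\varepsilon e^{(1/2+\lambda)\tau}$, divided by $1+\nu_{k-1}'$ if $t_k$ coincides with the preceding impulse. In either case $\nu_k'=\varepsilon+O(\varepsilon^2)$. By (13),

$$
\liminf_{t\to\infty}\frac{\ln U(t)}t\ge M^{-3}-M^{-4}-O(M\varepsilon)>0.
$$

This contradicts $Z\le2$.

*Step 3: divergence.* Choose $t'$ with $Z(t')>2$. By positivity, $Z(t)\ge e^{-\lambda(t-u)}Z(u)$ whenever $t\ge u$, regardless of the other nodes. Hence there is an event $t_k\in[t',t'+\tau]$ with $Z(t_k)\ge\frac32$.

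After any event with this property, $Z>1$ for at least $3\tau$ time units. So $t_k+\tau$ and $t_k+2\tau$ are also events, and

$$
Z(t_k+2\tau)\ge e^{-\lambda\tau}\big(e^{-\lambda\tau}+\varepsilon\big)Z(t_k)\ge e^{2\tau}Z(t_k).
$$

Iterating, $Z(t)\ge e^{t-t_k}Z(t_k)$ along the times $t=t_k+2n\tau$. Since $\|x_s(t)\|\ge r_se^{-t/2}Z(t)$, the solution is unbounded. ∎

These lemmas separate the margins of accepting and rejecting computations.

**Theorem 1.** *For every automaton and every input word, the network constructed above satisfies Assumptions 1 and 2, has $Q=M^{42}$, and has the following properties.*

*(i) If $k_1=\infty$, then $\tau^*\ge M^{-60}$ for every $\omega\ge0$.*

*(ii) If $k_1<\infty$ and $\omega\ge4M^{60}$, then*

$$
\frac\pi{2\omega}\le\tau^*\le\frac\pi\omega.
$$

*Proof.* Recall that $\varepsilon^3=M^{-60}$, and note that $\pi/\omega\le\varepsilon^3$ in case (ii). Lemmas 1 and 7 give (i) and the lower bound in (ii). Lemma 8 shows that the origin is unstable at $\tau=\pi/\omega$. ∎

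Many stability criteria call for a search for a certificate, such as a solution of linear matrix inequalities or the coefficients of a Lyapunov functional. To cover them, define a *certificate scheme* to be a polynomial-time test that receives an instance, a rational $\hat\tau$ and an auxiliary string, and accepts only if $\hat\tau\le\tau^*$. The lengths of $\hat\tau$ and of the string must be polynomial in the length of the instance. The time needed to find them is unrestricted.

**Theorem 2.** *Consider instances satisfying Assumptions 1 and 2, and fix $C\ge1$ and $\delta\in(0,1]$.*

*(i) The explicit bound $\hat\tau=1/(100Q^6L)$ satisfies $\hat\tau\le\tau^*\le800\,Q^7L\,\hat\tau$.*

*(ii) It is PSPACE-hard to compute a number $\hat\tau$ with*

$$
\hat\tau\le\tau^*\le Q^CL^{1-\delta}\,\hat\tau.\tag{14}
$$

*This remains true for connected networks with all gains at most $1/4$ and all data ratios of integers bounded by a polynomial in $N$.*

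*(iii) Unless NP = PSPACE, no certificate scheme accepts a value satisfying (14) for every instance.*

*If $\omega$ may be any integer written in binary, then (ii) and (iii) also hold with $L/(\ln(2+L))^\delta$ in place of $L^{1-\delta}$.*

*Proof.* Part (i) follows from Lemma 2 and $N\le Q$.

For (ii), take the PSPACE-hard automaton of Section 2. Given $w^0$, build the network with $N=7m|\Sigma|^3+3$. Let $\omega$ be a fixed power of $M$ such that

$$
\omega\ge4M^{60},\qquad\omega^\delta>8M^{60}Q^C.
$$

The construction takes polynomial time and has the stated properties. Moreover, $\omega\le L\le2\omega$. If $k_1=\infty$, then Theorem 1 and (14) give

$$
\hat\tau\ge\frac{L^\delta}{M^{60}Q^CL}>\frac4\omega.
$$

If $k_1<\infty$, then $\hat\tau\le\pi/\omega<4/\omega$. Comparing $\hat\tau$ with $4/\omega$ therefore decides whether $k_1$ is finite.

For (iii), such a scheme would accept some $\hat\tau>4/\omega$ exactly when $k_1=\infty$. This would place the set of words with $k_1=\infty$ in NP. That set is PSPACE-hard, because PSPACE is closed under complementation.

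For the last assertion, choose instead a power of two $\omega\ge4M^{60}$ with $(\ln\omega)^\delta>8M^{60}Q^C$. Polynomially many binary digits suffice, and the argument is otherwise unchanged. ∎

Theorem 2 describes the role of the two-sided Lipschitz constant in [4]. It is not needed without delay [2], and the networks in Theorem 1(i) tolerate a fixed delay however large it becomes. For the networks in Theorem 1(ii), the order $1/L$ is exact. Deciding which of these two situations holds is PSPACE-hard.

**Remark 3.** The node-wise inter-event times, which are also bounded in [4], are hard to determine even for the scalar nodes $f(x)=x/2$. Take $z\equiv0$, $\tau=\varepsilon^3$ and $y(0)=\varepsilon^4\mathbf 1$. Step 1 in the proof of Lemma 8 applies for any $k_1$, so Lemma 4 holds for all time. The cell $(0,0,(\top,\top,\top))$ has no events if $k_1=\infty$. Otherwise its events eventually recur at intervals of at most $15H$. Thus it is PSPACE-hard to decide whether a given pinned node is ever triggered from a given initial state.

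## 4. Examples

We give two consequences of the construction that need no complexity assumption. Both follow from the results above, and neither uses simulation.

First, let $\Sigma=\{0',1',0,\top\}$ and $\Sigma_0=\{0',1'\}$. Let $F$ return $\top$ if one of its arguments is $1'$ or $\top$, and $0$ otherwise. With $m=3$ and one leaf, the network has $N=1347$ nodes. The words $0'0'0'$ and $0'1'0'$ give networks with the same node dynamics, graph and gains. They differ only in six of the values $r_i$, each by $3M^{-12}$. Theorem 1 of [4] assigns them the same delay bound, which is at most $1/L$. For $\omega\ge4M^{60}$, however,

$$
\tau^*(0'0'0')\ge M^{-60},\qquad\frac\pi{2L}\le\tau^*(0'1'0')\le\frac{2\pi}L.
$$

As $\omega\to\infty$, that bound has the correct order for the second network, while its conservatism for the first grows linearly in $L$.

Second, take the automaton of a machine that increments a binary counter and accepts when the counter overflows. With one leaf, $N=O(m)$ and $k_1\ge2^{m-O(1)}$. Set $\omega=4M^{60}$ and $\tau=\pi/\omega$. By Lemma 7, every solution with $\|x(0)\|\le M^{-60}$ satisfies $\|x_i(t)\|\le3e^{-t/2}$ up to a time that is exponential in $N$. By Lemma 8, some of these solutions are unbounded. Thus all trajectories from an initial ball of radius $N^{-O(1)}$ can display the designed decay for an exponentially long time, although the network is unstable.

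## 5. Conclusion

We have studied the delay margin of event-triggered pinning impulsive control for a class of undirected networks of three-dimensional linear nodes with given gains and thresholds. Up to polynomial factors in the other parameters, the bound of [4] underestimates the margin by at most a factor $L$. Reducing this factor to $L^{1-\delta}$ is PSPACE-hard. Unless P = PSPACE, an efficient criterion with a better worst-case exponent must therefore restrict the network or the controller further.

These are worst-case results, and the exponents in the construction have not been optimized. They concern the first loss of stability as the delay grows, and they do not exclude stability at some larger delays. They also concern the analysis of a given controller rather than its design. It remains open whether the margin is equally hard to approximate for scalar nodes, for unweighted graphs, or for identical gains and thresholds.
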